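# The Exact Threshold for Explainable Recovery of Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleissner, Zarvandi and Ghoshdastidar (UAI 2026) introduced the explainability-to-noise ratio $q$ to measure how well an axis-aligned decision tree with $K$ leaves can explain a mixture of $K$ subexponential components. Their bound on the error of the tree is vacuous for $q=o(K)$. We show that recovery begins exponentially earlier, and we determine its law exactly. In dimension $d\ge\ln^2K$ and for $\ln K\ll q\le K^{1-\varepsilon}$, the worst-case accuracy of the best tree is
$$\exp\Big(-(2+o(1))\,\frac{\ln(K/q)\,\ln\ln\min(d,K)}{q}\Big).$$
The error therefore vanishes if and only if $q\gg\ln K\cdot\ln\ln\min(d,K)$. The constant $2$ does not depend on the shape of the noise, and the lower bound holds for spherical Gaussians. A polynomial-time algorithm attains the optimal accuracy. For weights that are at least inverse polynomial in $K$, it needs only $\mathrm{poly}(K)\log d$ unlabeled samples.

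## 1 Introduction

A clustering is easy to communicate when it is given by a small decision tree that tests one feature at a time. Moshkovitz et al. (2020) proposed trees with one leaf per cluster and asked how much this restriction increases the clustering cost. For $K$-medians, the worst-case increase, called the price of explainability, is now known to be $\Theta(\log K)$ (Gupta et al., 2023; Makarychev and Shan, 2023).

Fleissner et al. (2026) moved the problem to mixture models. Here each point has a true component, so one can ask whether the explanation is *correct*. Their parameter, the explainability-to-noise ratio, is at least $q$ when every two means differ by $q$ noise units in some feature. They single out the error rate of the tree as the quantity that matters under light tails, but their analysis makes it vanish only for $q\gg K$. An unrestricted classifier needs only $q=O(\log K)$. They also assume that the means are known, and leave finite samples and identifiability open.

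This leaves two basic questions. How much separation does a correct explanation need, and can the explanation be found from data?

**Contributions.** Write $d_*=\min(d,K)$.

1. We determine the optimal worst-case accuracy, including the leading constant in its exponent (Theorems 4 and 5). At $q=t\ln K\ln\ln d_*$ it converges to $e^{-2/t}$. The algorithm allows arbitrary weights and arbitrary dependence between features. The lower bound needs only equal weights and independent noise of any prescribed shape.
2. We show that explaining is strictly harder than classifying. For $\ln K\ll q\ll\ln K\ln\ln d_*$, some Gaussian mixtures have vanishing Bayes error, yet every tree with $O(K)$ leaves mislabels almost all points (Theorem 7).
3. We attain the optimal accuracy from unlabeled samples (Theorem 9). The components can be estimated at $q=O(\log K)$, and this order is necessary for identifiability.

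**Related Work.** The closest work is Fleissner et al. (2026). For weights at most $\alpha/K$, their Appendix A bounds the error by $c_1\alpha/(e^{c_2q/(2K-2)}-1)$. Their lower bound concerns $q=\Omega(K)$.

Worst-case cost bounds also say something about errors. Makarychev et al. (2025) bound the price of explainability under $\ell_p$ norms. Taking $p=\ln K$ on at most $K^2$ separating axes and applying Markov's inequality gives error $O(\ln^3K\ln\ln K/q)$. We know of no earlier result that gives the correct order.

Our proofs use several earlier ideas:

- Esfandiari et al. (2022) weigh the mistakes of a cut against its balance.
- The integral that produces the double logarithm is the region-growing argument of Seymour (1995), which Charikar and Hu (2022) used for explainable clustering.
- Logistic routing is familiar from soft decision trees (Jordan and Jacobs, 1994).
- Indyk (2001) built decision trees of size $O(n^\rho)$ for $\ell_\infty$ nearest neighbor search with approximation $O(\log_\rho\log d)$. Setting $\rho=1+1/\ln n$ suggests the order of our threshold.
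- Andoni et al. (2008) proved Indyk's trade-off optimal for polynomial-size trees, using a product distribution with doubly exponential tails. We use tails of the same type.

The last two works treat bounded adversarial perturbations and allow points to be replicated. We need exactly $K$ leaves, unbounded noise and a sharp constant.

Learning separated mixtures is well studied in Euclidean distance (Regev and Vijayaraghavan, 2017; Liu and Li, 2022). Our separation condition is stronger, but we constrain only the one-dimensional marginals of the components.

## 2 Problem Setup and Definitions

### 2.1 Data Model

Let $\nu=\sum_{k=1}^Kp^{(k)}\nu^{(k)}$ be a mixture on $\mathbb R^d$ with component means $\mu^{(k)}$. Fix constants $c_1\ge1$ and $c_2>0$.

**Assumption 1 (Subexponential tails).** There are scales $\sigma_1,\dots,\sigma_d>0$ such that, for all $k,j$, all $u>0$ and $x\sim\nu^{(k)}$,
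$$\mathbb E|x_j-\mu_j^{(k)}|\le\sigma_j,\qquad\mathbb P\big(|x_j-\mu_j^{(k)}|>u\sigma_j\big)\le c_1e^{-c_2u}.$$

We take $c_1,c_2$ so that some variable $Z$ with $\mathbb EZ=0$ and $\mathbb E|Z|=1$ obeys this tail bound with scale $1$. For example, $c_1=3$ and $c_2=1$ admit both Laplace and Gaussian noise. The model contains the one analyzed in Section 4 of Fleissner et al. (2026).

**Definition 2 (Explainability-to-noise ratio; Fleissner et al., 2026).**
$$\mathrm{ENR}(\nu)=\min_{k\ne l}\max_{j\in[d]}\frac{|\mu_j^{(k)}-\mu_j^{(l)}|}{\sigma_j}.$$

Let $\mathcal M(K,d,q)$ be the class of mixtures that satisfy Assumption 1 and have $\mathrm{ENR}(\nu)\ge q$. We rescale the axes so that $\sigma_j=1$.

### 2.2 Problem Statement

Each internal node of a tree tests $x_i\le\theta$ for one axis $i$. Unless stated otherwise, a tree has $K$ leaves, each containing exactly one mean and labeled by that component.

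**Definition 3 (Optimal accuracy).** Let $\mathrm{Acc}(T,\nu)$ be the probability that $T$ labels $x\sim\nu$ with the component that generated it. Define
$$\mathrm{Acc}^*(K,d,q)=\inf_{\nu\in\mathcal M(K,d,q)}\ \sup_T\ \mathrm{Acc}(T,\nu).$$

For comparison, choose one separating axis for each pair of means, and assign $x$ to the $\ell_\infty$-nearest mean on these axes. This unrestricted classifier has error at most $c_1K^2e^{-c_2q/2}$.

### 2.3 Asymptotic Regime

Fix $\varepsilon>0$. We let $K\to\infty$, with $d=d(K)$ and $q=q(K)$ satisfying
$$d\ge\ln^2K,\qquad q/\ln K\to\infty,\qquad q\le K^{1-\varepsilon}.\tag{R}$$
Under (R), the Bayes error tends to zero. Our results are stated in terms of
$$\lambda=\lambda(K,d,q)=\frac{2\ln(K/q)\,\ln\ln d_*}{q},\qquad d_*=\min(d,K).$$
For large $K$ we have $\lambda\ge K^{\varepsilon-1}$ and $e^{2\lambda}\le\ln K$. Hence $1/K=o(\lambda e^{-2\lambda})$, and additive errors of order $1/K$ can be absorbed into the exponents below.

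## 3 Proposed Algorithm

A tree must acquire up to $\ln K$ nats of information about the label. Our algorithm, the Entropy-Balanced Decision Tree (EBDT), chooses cuts that make few mistakes per nat. It then perturbs each threshold at random. To first order, the perturbed cut is sensitive only to the mean absolute deviation of the noise.

Fix a small $\eta>0$ and define
$$s(u)=\frac1{1+e^{-u}},\qquad B=\Big\lfloor\frac{\eta q}{\ln K}\Big\rfloor,\qquad D=\eta\ln K,$$
$$h(F)=F\min\Big\{D,\ln\frac1F\Big\}+(1-F)\min\Big\{D,\ln\frac1{1-F}\Big\}.$$
The function $h$ is concave, vanishes at $0$ and $1$, and is at most the binary entropy $H(F)$.

**Nodes.** A node $t$ carries a set $N(t)$ of remaining means and a weight vector $w(t)\in\mathbb R_{\ge0}^K$. Put $M(t)=\sum_kw_k(t)$ and $\pi=\pi_t=w(t)/M(t)$. An index $k$ is *heavy* if $\pi_k\ge K^{-3}$. The node is *terminal* if it has at most $B$ heavy indices.

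**Cuts.** At a nonterminal node, choose an axis $i$ and a number $b$ that attain
$$a(t)=\max_{i,b}\ \min\Big\{\pi\big(\{k:\mu_i^{(k)}\le b\}\big),\ \pi\big(\{k:\mu_i^{(k)}\ge b+q\}\big)\Big\}.\tag1$$
Set
$$\rho(t)=\frac{2+5\eta}{q}\,\ln\ln\max\{1/a(t),\,d_*^3\},\qquad F(\theta)=\sum_k\pi_k\,s\big(\eta(\theta-\mu_i^{(k)})\big).$$
Call $\theta\in[b,b+q]$ *admissible* if
$$F'(\theta)\le\rho(t)\,h(F(\theta))\qquad\text{and}\qquad F'(\theta)\le\eta^2F(\theta)(1-F(\theta)).\tag2$$

> **Algorithm 1: Entropy-Balanced Decision Tree (EBDT)**
>
> **Input:** means, weights, $q$ and $\eta$. **Output:** a tree with $K$ leaves.
>
> Start with $N=[K]$ and $w_k=(p^{(k)}+K^{-2})/(1+K^{-1})$. Process each node $t$ with $|N(t)|>1$ as follows.
>
> If $t$ is terminal, complete its subtree. Repeatedly separate two means that share a cell, using a threshold at distance at least $q/(2B+2)$ from every mean that is heavy at $t$.
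>
> If $t$ is not terminal:
>
> 1. Compute $(i,b)$ from (1). Sample $\theta$ uniformly from $[b,b+q]$ until it is admissible.
> 2. Draw an independent $W$ with distribution function $s$. Split $N(t)$ by the cut $x_i\le\Theta$, where $\Theta=\theta+W/\eta$.
> 3. If $q\le K^\eta$, give the left child the *soft* weights $w_k\,s(\eta(\theta-\mu_i^{(k)}))$. Otherwise give it the *hard* weights $w_k\mathbf 1[\mu_i^{(k)}\le\Theta]$. The right child receives the remaining weight.
> 4. If one child contains no mean, discard that child and the cut. The other child, with its new weights, replaces $t$.

The thresholds required at terminal nodes exist. Two means span an interval of length at least $q$ on some axis, and the heavy means divide it into at most $B+1$ pieces. The midpoint of the longest piece works.

**Remark (Role of the soft weights).** The output is an ordinary tree with hard cuts. The soft weights make each choice of $(i,\theta)$ independent of all the perturbations $W$. This lets us replace a union bound, which would give accuracy $1-\lambda$, by Jensen's inequality, which gives $e^{-\lambda}$.

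## 4 Theoretical Analysis of EBDT

**Theorem 4 (Upper bound on error).** Assume (R). For every $\gamma>0$ there is $\eta=\eta(\gamma,\varepsilon,c_1,c_2)>0$ such that, for all large $K$ and all $\nu\in\mathcal M(K,d,q)$, Algorithm 1 runs in expected time $\mathrm{poly}(K,d)$ and returns a tree with
$$\mathbb E\,\mathrm{Acc}(T,\nu)\ge e^{-(1+\gamma)\lambda}.$$

Appendix A gives the proof. It never uses that the points $\mu^{(k)}$ are means, so it applies to any centers that satisfy Assumption 1 and the separation condition. The next theorem shows that no tree does better, whatever the shape of the noise.

**Theorem 5 (Lower bound on error).** Assume (R), and let $Z$ be any random variable with $\mathbb EZ=0$ and $\mathbb E|Z|=1$. For every $\gamma>0$ and all large $K$, there are $K$ means in $\mathbb R^d$ at pairwise $\ell_\infty$-distance at least $q$ with the following property. If $\nu$ has these means, equal weights, and independent noise distributed as $Z$ on each axis, then every tree satisfies
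$$\mathrm{Acc}(T,\nu)\le e^{-(1-\gamma)\lambda}.$$

The proof, in Appendix B, draws the means from a distribution on which no cut is cheap relative to its entropy. We then exhibit a potential that no cut can increase, even if the same axis has been cut before.

**Corollary 6 (Exact law and threshold).** Under (R),
$$-\ln\mathrm{Acc}^*(K,d,q)=(2+o(1))\,\frac{\ln(K/q)\,\ln\ln d_*}{q}.$$
Moreover, if $d\ge\ln^2K$ and $q/(\ln K\ln\ln d_*)\to t\in[0,\infty]$, then
$$\mathrm{Acc}^*(K,d,q)\longrightarrow e^{-2/t},$$
where the limit is $0$ for $t=0$ and $1$ for $t=\infty$.

*Proof.* The first statement combines Theorems 4 and 5. It gives the second for $0<t<\infty$. The endpoint cases follow because $\mathrm{Acc}^*$ is nondecreasing in $q$. ∎

The threshold does not depend on the convention that each leaf contains one mean.

**Theorem 7 (Arbitrary trees).** Assume (R). For large $K$, there is an equal-weight mixture of spherical Gaussians with a common variance and $\mathrm{ENR}\ge q$ on which every axis-aligned tree with $L$ arbitrarily labeled leaves has accuracy at most
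$$\sqrt{L/K}\;e^{-\lambda/3}.$$

This is proved in Appendix C. For $\ln K\ll q\ll\ln K\ln\ln d_*$, the Bayes accuracy of this mixture tends to one, while the accuracy of every tree with $O(K)$ leaves tends to zero.

**Remark (Comparison to the price of explainability).** The lower bound of Fleissner et al. (2026) keeps the $K$-medians price of accurate trees bounded away from one at $q=\Theta(K)$. Correct labels thus become possible at exponentially smaller separation than near-optimal cost.

**Remark (Kernel clustering).** In the kernel setting of Fleissner et al. (2026), each pair of components is separated in mean by $\tau$ on some one-coordinate similarity feature, and these features have variance at most $\epsilon^2$. Their error bound vanishes for $\tau/\epsilon\gg K$. Keep one feature per pair, and clip its deviations at $R\epsilon$. A tree uses fewer than $K$ features, so by Chebyshev's inequality clipping changes its error by at most $K/R^2$. The clipped mixture satisfies Assumption 1 with scale $R\epsilon$. Choosing $R/\sqrt K\to\infty$ slowly, Corollary 6 shows that $\tau/\epsilon\gg\sqrt K\ln K\ln\ln K$ suffices.

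## 5 Extension to Unlabeled Samples

We now assume that the means and weights are unknown. The learner knows $K$, $q$, the constants and scales in Assumption 1, and a lower bound $p_{\min}$ on the weights.

### 5.1 Identifiability

Some separation is needed for the components to be determined by $\nu$ at all.

**Proposition 8 (Logarithmic separation is necessary).** Let $K$ be even and $0<q\le\min\{K/2,\,c_2^{-1}\ln(c_1K/2)\}$. There is a distribution with two representations in $\mathcal M(K,K,q)$ such that every $K$-clustering has accuracy at most $\frac12+\frac1{2K}$ for one of them, even after relabeling.

*Proof.* Let $V=\{\pm qe_1,\dots,\pm qe_{K/2}\}$, and let $\nu$ be uniform on $V\times V$. It is the mixture of the rows $\{v\}\times V$, and also of the columns $V\times\{v\}$. In either case, the means are $q$-separated. A coordinate differs from its mean with probability at most $2/K$, and then by exactly $q$. So Assumption 1 holds with $\sigma_j=1$.

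Each label is correct in both representations for at most one of the $K^2$ points. The two accuracies therefore sum to at most $1+1/K$. ∎

### 5.2 Algorithm

In high dimension, a sample point may be far from its mean on many axes. We therefore select a small set $J$ of axes before comparing points. Write $\|x\|_J=\max_{j\in J}|x_j|$, with $\|x\|_\emptyset=0$. For $n$ samples, put
$$\omega=\frac{\eta\,p_{\min}}{2K^2},\qquad R=\frac1{c_2}\ln\frac{2c_1}{\omega},\qquad m=K^2\omega n.$$

> **Algorithm 2: Estimating the components**
>
> 1. Start with $J=\emptyset$. For a sample point $z$, let $\mathcal B(z)$ be the set of sample points with $\|x-z\|_J\le14R$.
> 2. While there are $z,i,b$ such that more than $m$ points of $\mathcal B(z)$ have $x_i\le b$, and more than $m$ have $x_i>b+32R$, add $i$ to $J$.
> 3. Keep each point that has more than $m$ sample points within distance $2R$ in $\|\cdot\|_J$. Put two kept points in the same group if their distance is at most $6R$.
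> 4. Return the coordinate-wise medians $c^{(k)}$ and the relative sizes $\hat p^{(k)}$ of the groups.

**Theorem 9 (Optimal accuracy from samples).** There is $C=C(c_1,c_2)$ with the following property. Let $0<\eta\le1/100$ and $0<\delta<1$, and suppose that $\nu\in\mathcal M(K,d,q)$ and
$$q\ge C\ln\frac K{\eta\,p_{\min}},\qquad n\ge\frac{CK^2}{\eta^2p_{\min}}\ln\frac{dK}\delta.$$

(a) With probability at least $1-\delta$, Algorithm 2 runs in time $\mathrm{poly}(n,d)$ and returns $K$ groups. After relabeling, for all $k,j$,
$$|c_j^{(k)}-\mu_j^{(k)}|\le3,\qquad\mathbb E_{x\sim\nu^{(k)}}|x_j-c_j^{(k)}|\le1+12\eta,\qquad\Big|\frac{p^{(k)}}{\hat p^{(k)}}-1\Big|\le3\eta.$$

(b) Assume also (R), and fix $\gamma>0$. If $\eta$ is a small enough constant and $K$ is large, then on the event in (a), Algorithm 1 turns these estimates into a $K$-leaf tree whose expected accuracy on new data is at least $e^{-(1+\gamma)\lambda}$.

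Appendix D contains the proof. In (b), each leaf contains one estimated center. If $p_{\min}\ge K^{-O(1)}$, the condition on $q$ reads $q\ge C'\ln K$. It then matches Proposition 8 and follows from (R).

## 6 Discussion and Conclusion

Subexponential mixtures have two distinct thresholds. Their components can be identified and classified at separation of order $\ln K$. A tree with $K$ leaves needs order $\ln K\ln\ln d_*$, and its accuracy in that window follows the curve $e^{-2/t}$. The curve does not depend on the shape of the noise when separation is measured in mean absolute deviations. This supports the normalization chosen by Fleissner et al. (2026).

Our results are asymptotic, and their lower-order terms decay slowly. They do not give the exact law for $d<\ln^2K$ or for $q=K^{1-o(1)}$. They also use one scale per feature, which may be pessimistic when components have very different variances. Finally, we have not optimized the dependence of the sample size on $K$.

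# Supplementary Material

## A Proof of Theorem 4

Fix $\eta\le\min\{1/100,c_2/20\}$ and take $K$ large, so that $B\ge1$. Replacing the mixture weights by the root weights of Algorithm 1 changes the accuracy of any tree by at most $1/K$. We may therefore assume that $p^{(k)}$ equals the root weight. In particular, $p^{(k)}\ge1/(2K^2)$.

At a nonterminal node, write $F_t=F(\theta)$ and $s_k=s(\eta(\theta-\mu_i^{(k)}))$. Then
$$F'(\theta)=\eta\sum_k\pi_ks_k(1-s_k).\tag3$$
Such a node has two heavy indices, whose means are $q$-separated. Hence $a(t)\ge K^{-3}$.

### A.1 A single node

**Claim 1.** The admissible thresholds have Lebesgue measure at least $\eta q/3$.

*Proof.* Let $a=\min\{a(t),d_*^{-3}\}\ge K^{-3}$. On $[b,b+q]$, the function $F$ is increasing and takes values in $[a/2,1-a/2]$. For $F\le1/2$,
$$\frac1{h(F)}\le\frac1{F\ln(1/F)}+\frac1{FD}.$$
Using the symmetry of $h$ and $1/a\ge d_*^3\to\infty$, we obtain
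$$\int_b^{b+q}\frac{F'}{h(F)}\,d\theta\le2\ln\ln\frac2a+1+\frac6\eta\le(2+\eta)\ln\ln\frac1a.$$
So the first condition in (2) fails on a set of measure at most $q(2+\eta)/(2+5\eta)$. Similarly,
$$\int_b^{b+q}\frac{F'}{F(1-F)}\,d\theta\le2\ln\frac2a\le8\ln K.$$
So the second condition fails on a set of measure at most $8\eta^{-2}\ln K\le\eta q$. The remaining measure is at least $\eta q\,(4/(2+5\eta)-1)\ge\eta q/3$. □

Call a nonterminal node *lopsided* if $a(t)<d_*^{-3}$. Define
$$\rho_0=\frac{(2+5\eta)\ln\ln(d_*^3)}q,\qquad\rho_1=\frac{(2+5\eta)\ln\ln(K^3)}q=o(\lambda).$$
Lopsided nodes have $\rho(t)\le\rho_1$, and all other nonterminal nodes have $\rho(t)=\rho_0$.

**Claim 2.** At a lopsided node, the Shannon entropy of $\pi$ satisfies $H(\pi)\le1$.

*Proof.* Since $a(t)\ge K^{-3}$, a lopsided node can occur only if $d_*=d$. On axis $j$, let $l_j$ be the smallest $y$ such that the means with $\mu_j^{(k)}\le y$ have weight at least $d^{-3}$. Let $u_j$ be the largest $y$ such that the means with $\mu_j^{(k)}\ge y$ have weight at least $d^{-3}$.

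Lopsidedness gives $u_j-l_j<q$ for every $j$. The box $\prod_j[l_j,u_j]$ therefore contains at most one mean. The weight outside it is at most $2d^{-2}$, so $H(\pi)\le\ln2+2d^{-2}\ln K\le1$. □

Now fix $k$ and a point $x=\mu^{(k)}+\xi$. For a direction $c\in\{L,R\}$, let $P_c$ be the probability over $W$ that the cut at $t$ sends $\mu^{(k)}$ in direction $c$. Let $P_c'$ be the probability that it sends both $\mu^{(k)}$ and $x$ there. Put
$$\ell_t(k,x)=\sum_cP_c\ln(P_c/P_c').$$
Since $\ln y\ge1-1/y$, the cut separates the two points with probability at most $\ell_t(k,x)$.

**Claim 3.** With $C_\eta=1+\frac{c_1\eta}{c_2(c_2-\eta)}$,
$$\sum_kw_k(t)\,\mathbb E_{x\sim\nu^{(k)}}\ell_t(k,x)\le C_\eta\,\rho(t)M(t)h(F_t).$$

*Proof.* Suppose $\xi_i\ge0$, and let $u=\eta(\theta-\mu_i^{(k)})$. Then $P_R'=P_R$ and
$$\frac{P_L}{P_L'}=\frac{s(u)}{s(u-\eta\xi_i)}=1+(1-s_k)(e^{\eta\xi_i}-1).$$
The case $\xi_i<0$ is symmetric. Hence $\ell_t(k,x)\le s_k(1-s_k)(e^{\eta|\xi_i|}-1)$. By Assumption 1,
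$$\mathbb E\big[e^{\eta|\xi_i|}-1\big]\le\eta+\int_0^\infty\eta(e^{\eta v}-1)c_1e^{-c_2v}\,dv=\eta C_\eta.$$
Apply (3) and the first condition in (2). □

**Terminal nodes.** The cuts that complete a terminal node lie at distance at least $q/(4B)\ge\ln K/(4\eta)$ from its heavy means. A point from a heavy component is separated from its mean by one of these cuts with probability at most $c_1K^{1-c_2/(4\eta)}\le K^{-2}$.

The other components have total weight at most $K^{-2}M(t)$ at that node. Under either update rule, $w_k(t)$ is the probability that the label is $k$ and $\mu^{(k)}$ reaches $t$; for hard weights this is conditional on the tree. All completion steps together thus lose at most $2K^{-2}$ in accuracy.

It remains to bound the probability that a point accompanies its mean to a terminal node.

### A.2 Soft weights: $q\le K^\eta$

Here the weights and the pairs $(i,\theta)$ do not depend on the perturbations. Consider the full, possibly infinite, binary tree obtained by continuing every branch until it becomes terminal, regardless of $N(t)$. Condition on all its values of $\theta$, and give each node an independent $W$. The algorithm omits some cuts of this tree, which can only help a point stay with its mean.

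We first show that most of the entropy of each cut is information about the label. Let $f=\min(F_t,1-F_t)$. By (3) and the second condition in (2),
$$\sum_k\pi_k\min(s_k,1-s_k)\le2\eta f.$$
Use concavity of $H$, the bound $H(y)\le y\ln(e/y)$, and $H(f)\ge\max\{f,f\ln(1/f)\}$. These give
$$\sum_k\pi_kH(s_k)\le H(2\eta f)\le\eta'H(F_t),\qquad\eta'=2\eta\ln(4/\eta)<\tfrac12.$$
Writing the mutual information between label and direction in two ways yields
$$H(\pi_t)-F_tH(\pi_{t_L})-(1-F_t)H(\pi_{t_R})=H(F_t)-\sum_k\pi_kH(s_k)\ge(1-\eta')H(F_t).$$
Multiply by $M(t)$ and telescope. For every node $v$, summing over the nonterminal nodes at or below $v$,
$$\sum_{t\succeq v}M(t)H(F_t)\le\frac{M(v)H(\pi_v)}{1-\eta'}.\tag4$$

Since $H(F_t)\ge K^{-3}/2$, applying (4) at the root gives $\sum_tM(t)\le4K^3\ln K$. The mean $\mu^{(k)}$ visits $t$ with probability $w_k(t)/p^{(k)}\le2K^2w_k(t)$. So the means visit $O(K^5\ln K)$ nodes in expectation. Together with Claim 1, this proves almost sure termination and the running time.

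Next apply (4) at the root and at each topmost lopsided node. The latter nodes have total weight at most one, so Claim 2 gives
$$\sum_t\rho(t)M(t)H(F_t)\le\frac{\rho_0\ln K+\rho_1}{1-\eta'}.\tag5$$

Fix $k$ and $x$. For a terminal node $u$, let $P(u)$ and $P'(u)$ be the products of the numbers $P_c$ and $P_c'$ along its path. The perturbations are independent. Hence $\mu^{(k)}$ reaches $u$ with probability $P(u)$, and both points reach it with probability $P'(u)$. Jensen's inequality gives
$$\sum_uP'(u)\ge\exp\Big(-\sum_uP(u)\ln\frac{P(u)}{P'(u)}\Big)=\exp\Big(-\sum_t\frac{w_k(t)}{p^{(k)}}\,\ell_t(k,x)\Big).$$
Average over $k$ and $x$, and apply Jensen's inequality again. By Claim 3, (5) and $h\le H$,
$$\mathbb E\,\mathrm{Acc}(T,\nu)\ge\exp\Big(-\frac{C_\eta(\rho_0\ln K+\rho_1)}{1-\eta'}\Big)-2K^{-2}.$$
Finally, $\ln K\le\ln(K/q)/(1-\eta)$. The theorem follows in this case when $\eta$ is small enough.

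### A.3 Hard weights: $q>K^\eta$

Now $w(t)$ is the restriction of $p$ to $N(t)$. Let $G_t$ be the $\pi$-weight of the means actually sent left. Conditional on the past and on $\theta$,
$$\mathbb E|G_t-F_t|\le2\sum_k\pi_ks_k(1-s_k)\le2\eta F_t(1-F_t).$$
By Markov's inequality, a cut is discarded with probability at most $2\eta$. The expected number of attempted cuts is therefore $O(K)$.

Since $h$ is concave and vanishes at $0$ and $1$,
$$h(G)\ge h(F)\Big(1-\frac{|G-F|}{F(1-F)}\Big).$$
Thus $\mathbb Eh(G_t)\ge(1-2\eta)h(F_t)$. By Claim 3 and a union bound, the expected error before the terminal nodes is at most
$$\frac{C_\eta}{1-2\eta}\ \mathbb E\sum_t\rho(t)M(t)h(G_t).\tag6$$

We bound this sum for every outcome. The chain rule for entropy gives $\sum_{t\succeq v}M(t)H(G_t)\le M(v)H(\pi_v)$. By Claim 2, lopsided nodes contribute at most $\rho_1$. For the others, it suffices to bound $\sum_tM(t)h(G_t)$. Put $m_0=\eta B/K$.

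*Nodes with $M(t)<m_0$.* The topmost nonterminal nodes of this kind contain disjoint sets of more than $B$ means each. Their total weight is at most $(K/B)m_0=\eta$. Their subtrees contribute at most $\eta\ln K$.

*Nodes with $M(t)\ge m_0$.* These contribute
$$\sum_kp^{(k)}\sum_t\min\Big\{D,\ln\frac{M(t)}{M(t')}\Big\},$$
where $t$ runs over such nodes on the path of $\mu^{(k)}$, and $t'$ is the next node on that path. All terms but the last sum to at most $\ln(1/m_0)$. The last is at most $D$.

Consequently, for large $K$,
$$\sum_tM(t)h(G_t)\le\ln\frac K{\eta B}+2\eta\ln K\le\ln\frac Kq+3\eta\ln K\le\Big(1+\frac{3\eta}\varepsilon\Big)\ln\frac Kq.$$
By (6), the expected error is at most $(1+O(\eta))\lambda$, with a constant depending only on $\varepsilon,c_1,c_2$. Since $\lambda\to0$ in this case, the theorem follows. ∎

## B Proof of Theorem 5

Fix $0<\eta<\min\{\varepsilon,1/4\}$. All $o(1)$ terms below are uniform over the points and intervals involved.

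### B.1 Discretizing the noise

Round $Z$ toward zero to a grid $\delta\mathbb Z$, and clip the result to $[-r\delta,r\delta]$. Then, independently with probability $\eta$, replace it by $\delta$ times its sign. Call the outcome $Z'$.

Choose $\delta>0$ small and the integer $r$ large, both independent of $K$, so that
$$\mathbb E|Z'|\ge1-2\eta,\qquad c_0:=\min\{\mathbb P(Z'=\delta),\,\mathbb P(Z'=-\delta)\}>0.$$
This is possible because $Z$ takes both signs with positive probability.

The variable $Z'$ lies between $0$ and $Z$. Apply this change independently on each axis. A box that contains a mean and the original sample also contains the modified sample, so the accuracy of every tree can only increase. It suffices to prove the theorem for the noise $Z'$. We also write $Z'$ for the noise vector.

### B.2 The distribution of the means

Set
$$\Lambda=\min\Big\{\frac{\ln d_*}5,\ \frac{\ln K}{(\ln\ln K)^2}\Big\},\qquad a=e^{-\Lambda},\qquad\rho=\frac2q\ln\frac{1+\Lambda}{\ln(2e)}.$$
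Under (R), we have $a\to0$ and
$$\rho=(2+o(1))\frac{\ln\ln d_*}q,\qquad\rho\Lambda=o(1),\qquad a=K^{-o(1)}.$$
Define
$$\tau(y)=\exp\big(1-\ln(2e)\,e^{\rho|y|}\big),\qquad g(y)=\rho\,\tau(y)\ln\frac e{\tau(y)}.$$
Differentiation shows that $g$ is a symmetric unimodal density with mass $\tau(y)$ on $(|y|,\infty)$. Moreover, $\tau(q/2)=a$ and $|(\ln g)'|=\rho\ln(1/\tau)$ away from zero.

Let $S=\{y\in\delta\mathbb Z:\tau(y)\ge a^2\}$. Let $Y$ take the value $y\in S$ with probability $P(y)$ proportional to $g(y)$. Comparing sums with integrals gives $\sum_S\delta g=1-2a^2+O(\delta\rho)$. Hence $P(y)=(1+o(1))\delta g(y)$. We use four properties of $Y$.

**(P1)** If $y,y'\in S$ and $|y-y'|\le r\delta$, then $P(y')=(1+o(1))P(y)$. Indeed, $|(\ln g)'|\le2\rho\Lambda$ on the convex hull of $S$.

**(P2)** If $y\in S$ and $0<m\le\min\{\mathbb P(Y\le y),\mathbb P(Y>y)\}$, then
$$P(y)\ge(1-o(1))\,\delta\rho\,m\ln(e/m).$$
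To see this, note that monotonicity of $g$ on each half-line gives $m\le(1+o(1))(\tau(y)+\delta g(y))=(1+o(1))\tau(y)$. The function $u\ln(e/u)$ is increasing on $(0,1]$.

**(P3)** The smallest probability $p_*=\min_SP(y)$ is at least $\delta\rho a^2/2$. Consequently,
$$p_*\ge K^{-o(1)}/q,\qquad|S|\le K,\qquad\rho\ln(e/p_*)=o(1).$$

**(P4)** Both $\mathbb P(Y\le-q/2)$ and $\mathbb P(Y\ge q/2)$ are at least $a/2$. Comparison with the integral bounds each below by $(1-o(1))(a-\delta g(q/2)-a^2)$.

Let $d_0=\lceil12a^{-2}\ln K\rceil=K^{o(1)}$. Since $a^{-2}\le d^{2/5}$ and $\ln K\le d^{1/2}$, we have $d_0\le d$ for large $K$. Draw the first $d_0$ coordinates of all means independently from the law of $Y$, and set the other coordinates to zero.

By (P4), a given pair fails to be $q$-separated with probability at most $(1-a^2/4)^{d_0}\le K^{-3}$. So all pairs are separated with probability $1-o(1)$.

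### B.3 A potential that no cut increases

Every cut in a tree has means on both sides. It therefore uses one of the first $d_0$ axes, and we ignore the others from now on. Means and samples lie on the grid, so we may take all thresholds in $S$.

A *cell* is a product of $d_0$ intervals of the form $(y,y']$, with endpoints in $S\cup\{\pm\infty\}$. For an interval $I$, put
$$P(I)=\mathbb P(Y\in I),\qquad A(I)=\mathbb P(Y\in I,\ Y+Z'\in I).$$
For a cell $Q=\prod_jI_j$, put $P(Q)=\prod_jP(I_j)$ and $A(Q)=\prod_jA(I_j)$. Thus $A(Q)$ is the probability that a fresh random mean and its sample both lie in $Q$. Let $\beta=(1-3\eta)\rho$.

**Claim 4.** For large $K$, whenever a threshold $y\in S$ splits $I$ into intervals $I_1,I_2$ of positive probability,
$$A(I_1)P(I_1)^{-\beta}+A(I_2)P(I_2)^{-\beta}\le A(I)P(I)^{-\beta}.$$

*Proof.* Let $\Delta=A(I)-A(I_1)-A(I_2)$. This is the probability that $Y$ and $Y+Z'$ both lie in $I$, on opposite sides of the threshold. Since $A(I_j)\le P(I_j)$, it suffices to show that
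$$\Delta\ge\sum_{j=1}^2P(I_j)\Big[\Big(\frac{P(I)}{P(I_j)}\Big)^\beta-1\Big].$$
Put $m=\min_jP(I_j)\ge p_*$. By (P3), $\beta\ln(P(I)/P(I_j))=o(1)$. The right side is therefore at most
$$(1+o(1))\,\beta\sum_jP(I_j)\ln\frac{P(I)}{P(I_j)}\le(1+o(1))\,\beta\,m\ln\frac em.\tag7$$

Suppose first that both intervals contain at least $r$ points of $S$. Given $Z'=z\delta$, there are $|z|$ values of $Y$ within $r\delta$ of $y$ for which the step crosses the threshold and stays in $I$. By (P1) and (P2),
$$\Delta\ge(1-o(1))\,P(y)\frac{\mathbb E|Z'|}\delta\ge(1-o(1))(1-2\eta)\,\rho\,m\ln\frac em.$$
This exceeds (7) for large $K$.

Otherwise, one interval contains fewer than $r$ points of $S$, and (P1) gives $m\le2rP(y)$. Then (7) is at most $4rP(y)\rho\ln(e/p_*)=o(P(y))$. On the other hand, the step from $y$ to $y+\delta$ alone gives $\Delta\ge c_0P(y)$. □

A cut changes only one factor of $A(Q)P(Q)^{-\beta}$, and this quantity equals one at the root. By induction, every partition $\mathcal Q$ obtained by successive cuts into cells of positive probability satisfies
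$$\sum_{Q\in\mathcal Q}A(Q)P(Q)^{-\beta}\le1.\tag8$$

### B.4 Passing to the sampled means

The tree may depend on the means, so we need estimates that hold for all cells at once. Put
$$m_0=qK^{\eta-1}<1,\qquad\zeta=K^{-\eta/4},\qquad\varphi_Q(\mu)=\mathbf 1[\mu\in Q]\,\mathbb P(\mu+Z'\notin Q).$$
For a random mean, $\varphi_Q$ takes values in $[0,1]$ and has expectation $P(Q)-A(Q)$.

**Claim 5.** With probability $1-o(1)$, both of the following hold.

1. Every cell with $P(Q)>m_0$ contains at least two means.
2. Every cell with $P(Q)-A(Q)\ge c_0p_*m_0$ satisfies
$$\frac1K\sum_k\varphi_Q(\mu^{(k)})\ge(1-\zeta)\big(P(Q)-A(Q)\big).$$

*Proof.* A sum of independent $[0,1]$-valued variables with expectation $E$ falls below $(1-\zeta)E$ with probability at most $e^{-\zeta^2E/2}$. By (P3), the expectations of the relevant sums are at least $Kc_0p_*m_0\ge K^{\eta-o(1)}$. So each cell fails with probability at most $\exp(-K^{\eta/2-o(1)})$. There are at most $(K+2)^{2d_0}=\exp(K^{o(1)})$ cells. □

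Fix $q$-separated means that satisfy Claim 5, and let $T$ be any tree for them. Its leaves have $P(Q)\le m_0$. Let $\mathcal Q$ consist of the topmost nodes with $P(Q)\le m_0$. These cells partition the space, and each contains a mean, so each has positive probability. By (8),
$$\sum_{Q\in\mathcal Q}A(Q)\le m_0^\beta=e^{-\lambda'},\qquad\lambda'=\beta\ln(1/m_0).$$

The parent of each $Q\in\mathcal Q$ has probability greater than $m_0$. The grid layer of $Q$ next to the parent's cut therefore has probability at least $p_*m_0$. A sample whose mean lies in this layer leaves $Q$ with probability at least $c_0$. So the second part of Claim 5 applies to every $Q\in\mathcal Q$.

A sample that leaves the cell of its mean is mislabeled. Summing over $\mathcal Q$ gives
$$1-\mathrm{Acc}(T,\nu)\ge(1-\zeta)(1-e^{-\lambda'}).$$
Since $\zeta e^{\lambda'}\le\zeta\ln K=o(1)$,
$$\mathrm{Acc}(T,\nu)\le e^{-\lambda'}+\zeta\lambda'\le e^{-(1-o(1))\lambda'}.$$
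Finally,
$$\lambda'=(1-3\eta)\,\rho\,\big(\ln(K/q)-\eta\ln K\big)\ge(1-3\eta)(1-\eta/\varepsilon)(1-o(1))\lambda.$$
Choosing $\eta$ small proves the theorem. ∎

## C Proof of Theorem 7

Apply Theorem 5 with separation $\sqrt2q$ and noise $\mathcal N(0,v)$, where $v=\pi/2$. Call the resulting mixture $\nu'$. We have $\lambda(K,d,\sqrt2q)=(1+o(1))\lambda/\sqrt2$. With $\gamma$ small and $K$ large, every tree $T'$ with one mean per leaf therefore satisfies
$$\mathrm{Acc}(T',\nu')+1/K\le e^{-0.7\lambda}.\tag9$$

Let $\nu$ have the same means and covariance $2vI$, so that $\mathrm{ENR}(\nu)\ge q$. Consider a tree with leaves $Q_1,\dots,Q_L$ and labels $k_1,\dots,k_L$. By the Cauchy–Schwarz inequality, the square of its accuracy is at most
$$\frac LK\cdot\frac1K\sum_{l=1}^L\nu^{(k_l)}(Q_l)^2.$$

Let $U,V$ be independent $\mathcal N(0,vI)$ vectors. Then $U+V$ and $U-V$ are independent $\mathcal N(0,2vI)$ vectors. A box containing both points $\mu+U\pm V$ also contains $\mu+U$. Hence
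$$\frac1K\sum_l\nu^{(k_l)}(Q_l)^2\le\mathbb E_U\Big[\frac1K\sum_l\mathbf 1\big[\mu^{(k_l)}\in Q_l-U\big]\ \nu'^{(k_l)}(Q_l-U)\Big].\tag{10}$$

Fix $U$ and translate the tree by $-U$. Delete every cut that has no mean on one side, together with the branch on that side. Leaves that contain means only grow.

Next refine each remaining leaf until every cell has one mean. Since the means are $\sqrt2q$-separated, the new thresholds can be kept at distance at least $q/2$ from the mean that labels the leaf. That component loses probability at most $K\,\mathbb P(|\mathcal N(0,v)|\ge q/2)\le1/K$.

Call the resulting tree $T'$. Each component contributes at most one nonzero term inside the expectation in (10). That expression is thus at most $\mathrm{Acc}(T',\nu')+1/K$. By (9), the original tree has accuracy at most $\sqrt{L/K}\,e^{-0.35\lambda}$. ∎

## D Proof of Theorem 9

Choose $C$ large enough that $q>34R$. Let $n_k$ be the number of samples from component $k$. A point *deviates* on an axis if it differs there from its own mean by more than $R$. This has probability at most $\omega/2$.

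We use Chernoff bounds and the Dvoretzky–Kiefer–Wolfowitz inequality. The latter states that an empirical distribution function based on $n'$ samples has uniform error above $\eta$ with probability at most $2e^{-2n'\eta^2}$. For $C$ large, the following hold together with probability at least $1-\delta$:

1. $|n_k-p^{(k)}n|\le\eta p^{(k)}n$ for every $k$.
2. On each axis, at most $\omega n$ points deviate.
3. For every component and axis, the empirical distribution function has uniform error at most $\eta$.

Assume these events. Call a point *clean* on a set of axes if it deviates on none of them. On any set of at most $K^2$ axes, even one chosen from the data, all but at most $m$ points are clean. Also $m\le\eta n_k$ for every $k$.

**Claim 6.** Step 2 of Algorithm 2 adds at most $\binom K2$ axes. When it ends, $\|\mu^{(k)}-\mu^{(l)}\|_J>12R$ for all $k\ne l$.

*Proof.* We show by induction that each addition increases the number of pairs with $\|\mu^{(k)}-\mu^{(l)}\|_J>30R$. When $i$ is added, the induction hypothesis gives $|J\cup\{i\}|\le K^2$. So $\mathcal B(z)$ contains two points that are clean on $J\cup\{i\}$ and differ by more than $32R$ on axis $i$. Their means are within $28R+2R=30R$ on $J$, but differ by more than $30R$ on $i$. This proves the first statement.

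Now suppose that two means are within $12R$ on the final set $J$. Order them and choose $i$ so that $\mu_i^{(l)}-\mu_i^{(k)}\ge q$. Each of the two components has at least $n_k-m>m$, respectively $n_l-m>m$, points that are clean on $J\cup\{i\}$. If $z$ is one of these points, all of them lie in $\mathcal B(z)$. The choice $b=\mu_i^{(k)}+R$ then satisfies the condition in Step 2, a contradiction. □

**Proof of (a).** Step 3 keeps every point that is clean on $J$. Each kept point lies within $2R$ of a clean point, and hence within $3R$ of a mean. By Claim 6, two kept points are within $6R$ of each other exactly when they lie near the same mean. There are thus $K$ groups.

Group $k$ differs from the sample of component $k$ in at most $m\le\eta n_k$ points. Together with event 1, this gives
$$1-3\eta\le\frac{1-\eta}{(1+\eta)^2}\le\frac{p^{(k)}}{\hat p^{(k)}}\le\frac1{(1-\eta)^2}\le1+3\eta.$$

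On each axis, the empirical distribution function of group $k$ is within $2\eta$ of that of $\nu^{(k)}$. So its median $c=c_j^{(k)}$ satisfies
$$\min\{\mathbb P(x_j\le c),\,\mathbb P(x_j\ge c)\}\ge\tfrac12-2\eta\qquad\text{for }x\sim\nu^{(k)}.$$
Markov's inequality gives $|c-\mu_j^{(k)}|\le3$. The convex function $y\mapsto\mathbb E|x_j-y|$ has a subgradient at $c$ of absolute value at most $4\eta$. Hence $\mathbb E|x_j-c|\le1+12\eta$.

**Proof of (b).** Consider the mixture $\sum_k\hat p^{(k)}\nu^{(k)}$ with centers $c^{(k)}$. By (a), it satisfies Assumption 1 with scales $1+12\eta$ and constants $c_1e^{3c_2}$ and $c_2$. Its centers have normalized separation at least $\hat q=(q-6)/(1+12\eta)$.

Apply Theorem 4 with these scales, separation $\hat q$ and tolerance $\eta$ in place of $\gamma$. The expected accuracy under the weights $\hat p$ is at least $e^{-\hat\lambda}$, where $\hat\lambda=(1+O(\eta))\lambda$.

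Changing the weights from $\hat p$ to $p$ multiplies the accuracy by at least $1-3\eta$, and the error by at most $1+3\eta$. The expected accuracy on $\nu$ is therefore at least
$$\max\Big\{(1-3\eta)e^{-\hat\lambda},\ 1-(1+3\eta)(1-e^{-\hat\lambda})\Big\}\ge e^{-(1+7\eta)\hat\lambda}.$$
Here the first term gives the inequality for $\hat\lambda\ge1$, and the second gives it for $\hat\lambda\le1$. Taking $\eta$ small in terms of $\gamma$ completes the proof. ∎
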